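# Sharp Policy Error Bounds for Pseudo-MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pseudo-MDP that predicts the optimal value function with error ε yields a policy whose loss is at most 2γH²ε, where H = 1/(1−γ). In this paper we strengthen this bound of Yao, Szepesvári, Pires and Zhang, for the same policy and under the same assumptions. One factor H is replaced by a factor that never exceeds H and is at most e(1+Hh²). Here h is the Hellinger distance between true and modelled transitions along the returned policy. The loss is thus linear in the horizon as soon as h² = O(1/H). We find the best possible factor as a function of the accumulated Hellinger, Kullback–Leibler or total variation error. We also show that, in the worst case, no other planner and no other divergence obeying the data-processing inequality gains more than a constant. The bound extends to non-injective abstractions, inexact planning, localized errors, and factored linear models learned from samples.**

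## I. Introduction

In model-based reinforcement learning a policy is computed in an approximate model and then used in the true environment. Yao et al. [1] studied the resulting loss for pseudo-MDPs, whose transition kernels may be signed. They proved a generic bound in terms of policy evaluation errors and derived an explicit form of it, which extends a result of [2]. If the model $\hat P$ satisfies $\|\hat P\|_1\le1$, then its optimal policy $\hat\alpha$ satisfies

$$\|V^*-V^{\hat\alpha}\|_\infty\le 2\gamma H^2\min\{\|(\hat P-P)V^*\|_\infty,\ \|(\hat P-P)v^*\|_\infty\}.\tag{1}$$

Here $V^*$ and $v^*$ are the optimal value functions of the environment and of the model [1, Theorem 3].

The first term says that accuracy at one function, which does not depend on the model, is enough. Pires and Szepesvári [3], continuing a line that goes back to Whitt [4], obtained bounds that are linear in $H$. These need accuracy at a function that does depend on the model, namely $v^*$ or $V^{\hat\alpha}$. State aggregation shows the same two rates. The loss is quadratic in $H$ for arbitrary weights [5, 6] and linear for on-policy weights [7] (see also [8]).

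We determine what the second factor $H$ pays for. Our main result implies

$$V^*(x)-V^{\hat\alpha}(x)\le 2\gamma H\,\|(\hat P-P)V^*\|_\infty\cdot\min\{H,\ e(1+\gamma Hh^2)\},$$

where $h^2$ is averaged over the transitions that $\hat\alpha$ makes when started from $x$. The square matters. Converting the bounds of [3] to $V^*$ by the triangle inequality gives a factor of order $1+H\|\hat P-P\|_1$. For a model at distance $H^{-1/2}$ from the truth in both metrics, the factor is $H$ in (1), of order $\sqrt H$ by this conversion, and constant here.

Distances between kernels have been used before to bound value errors. Lobel and Parr [9] give the optimal simulation lemma in total variation. Hellinger bounds that depend on variances appear in [10] and, for imitation learning, in [11]. These bounds are not proportional to the residual at $V^*$. Rakhsha et al. [12] bound the loss of a corrected model by a value approximation error times $H\sqrt{\mathrm{KL}}$. The closest precedents for our argument are the total-variance analysis of sampled models [13] and its application to the difference of two value functions [14].

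To obtain exact constants we use Burkholder's method of special functions [15]. The Kullback–Leibler case is a relative of Khas'minskii's lemma [16], by which a nonnegative sum with bounded potential has exponential moments.

## II. Background and Notation

State spaces are standard Borel, functions on them are bounded and measurable unless stated otherwise, and the action set $\mathcal A$ is finite. We fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$.

The source MDP is $\mathcal M=(\mathcal X,\mathcal A,(P^a),(f^a))$. Its Bellman operators are $T^aV=f^a+\gamma P^aV$ and $TV=\max_aT^aV$. A stationary policy used as a superscript of a kernel or an operator denotes the average over its actions. The fixed points of $T^\alpha$ and $T$ are $V^\alpha$ and $V^*$. For an initial distribution $\rho$ we write $V_\rho=\int V\,d\rho$. Telescoping gives, for any $W$,

$$W_\rho-V^\alpha_\rho=\mathbb E\sum_{t\ge0}\gamma^t(W-T^\alpha W)(X_t),\tag{2}$$

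where $(X_t)$ is the trajectory of $\alpha$ in $\mathcal M$ started from $\rho$.

A pseudo-MDP $\mathcal N=(\mathcal S,\mathcal A,(Q^a),(g^a))$ has signed kernels $Q^a$ and is linked to $\mathcal M$ by a measurable map $\phi:\mathcal X\to\mathcal S$. We write $Q=Q_+-Q_-$ for the Jordan decomposition and $|Q|=Q_++Q_-$. We keep the conditions of [1] throughout.

**Assumption A1** $\phi$ is surjective, and $|Q^a|(\mathcal S|s)\le1$ for all $s,a$.

The Bellman operators $\hat T^a,\hat T^\beta,\hat T$ of $\mathcal N$ are then $\gamma$-contractions in the supremum norm. Let $v^\beta$ and $v^*$ be the fixed points of $\hat T^\beta$ and $\hat T$. We call $\beta$ *optimal* if $v^\beta=v^*$, which holds for every policy that is greedy for $v^*$. The *pullback* of $\beta$ is $\alpha(x,a)=\beta(\phi(x),a)$.

For a probability measure and a subprobability measure with densities $p$ and $q$, let

$$\mathrm{TV}=\int(p-q)_+,\qquad h^2=2-2\int\sqrt{pq},\qquad \mathrm{KL}=\int p\log\frac pq .$$

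These are the usual divergences once the missing mass of $q$ is placed on an extra point. All three are jointly convex and obey the data-processing inequality. Moreover, $h$ is a metric on probability measures and $h^2\le\mathrm{KL}$.

## III. Error Bounds for Pseudo-MDPs

The bounds are products of two quantities. The first measures the accuracy of the model at a single function.

**Definition 1** (Residual)**.** *For $w:\mathcal S\to\mathbb R$ and $W=w\circ\phi$, let*

$$\epsilon(w)=\max_a\|T^aW-(\hat T^aw)\circ\phi\|_\infty+\|TW-W\|_\infty .$$

The second term vanishes when $W=V^*$. The other quantity measures how well the model describes the abstract transitions that occur under one policy.

**Definition 2** (Accumulated Divergence)**.** *Let $(X_t)$ follow the pullback of $\beta$ from $\rho$, and let $S_t=\phi(X_t)$. Let $\mu=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(S_t,S_{t+1})$, with first marginal $\mu_1$, and let $\hat\mu(ds,ds')=\mu_1(ds)Q^\beta_+(ds'|s)$. Define*

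$$D_{\rm TV}=\gamma H\,\mathrm{TV}(\mu,\hat\mu),\qquad D_h=\gamma H\,h^2(\mu,\hat\mu),\qquad D_{\rm KL}=\gamma H\,\mathrm{KL}(\mu,\hat\mu).$$

By convexity, each is at most the expected discounted sum of the one-step divergences along the trajectory.

### A. A Generic Bound

Define

$$\Psi(D)=\inf_{0<\ell<1}e^\ell\Big(1+\frac D\ell\Big),\qquad \Phi(D)=\inf_{\sigma>1}\frac{\sigma}{\sigma-1}(\log\sigma+D).$$

Differentiation gives the parametric forms

$$\Psi\Big(\frac{\ell^2}{1-\ell}\Big)=\frac{e^\ell}{1-\ell},\qquad \Phi(\sigma-1-\log\sigma)=\sigma.\tag{3}$$

We have $\Psi(0)=\Phi(0)=1$ and $\Psi(D)\le e(1+D)$. We can now state the main result. All proofs are in the Appendix.

**Theorem 1.** *Let $\beta$ be any policy of $\mathcal N$ and let $\alpha$ be its pullback. Under A1, for every $\rho$ and every $w$,*

$$V^*_\rho-V^\alpha_\rho\le2\big(H\epsilon(w)+\|v^\beta-v^*\|_\infty\big)\,\Gamma,$$

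*where*

$$\Gamma=\min\{1+D_{\rm TV},\ \Psi(D_h),\ \Phi(D_{\rm KL})\}.$$

Since $1+\gamma H=H$, we always have $\Gamma\le H$. The inequality is strict unless $\mu$ and $\hat\mu$ are mutually singular. The planner needs to know neither $w$ nor the divergences. The planning error $\|v^\beta-v^*\|_\infty$ is also amplified only by $2\Gamma$.

The idea of the proof is as follows. The regrets of the individual decisions are nonnegative. If the state moved as the model predicts, their expected discounted sum would be at most $2H\epsilon(w)$ for an optimal $\beta$. A much larger sum is therefore statistical evidence against the model, and the divergence limits how fast such evidence can accumulate.

### B. Injective Feature Maps

In this subsection $\mathcal S=\mathcal X$, $\phi$ is the identity and $g^a=f^a$, as in (1). We write $\hat P^a$ for $Q^a$, and put $\Delta^a=\hat P^a-P^a$ and $\|\Delta V\|_\infty=\max_a\|\Delta^aV\|_\infty$. Then $\epsilon(V^*)=\gamma\|\Delta V^*\|_\infty$.

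**Corollary 2.** *Under A1, every optimal policy $\hat\alpha$ of $\mathcal N$ satisfies, for every $\rho$,*

$$V^*_\rho-V^{\hat\alpha}_\rho\le2\gamma H\min\{\Gamma\,\|\Delta V^*\|_\infty,\ \|\Delta v^*\|_\infty\}.$$

The second term is known [3] and is included for comparison. Taking $\rho$ to be a point mass and using $\Gamma\le H$ recovers (1). The function-class bound [1, Corollary 4] is obtained by estimating $\|\Delta V^*\|_\infty$, so its factor $H^2$ also becomes $H\Gamma$.

The supremum norm of the residual can be localized without changing the constants.

**Theorem 3.** *Assume A1, and let $b\ge0$ satisfy $b\ge\gamma|\Delta^aV^*|+\gamma|\hat P^a|b$ for all $a$. Along the trajectory in $\mathcal M$ of an optimal policy $\hat\alpha$ of $\mathcal N$, let*

$$M_t=\max_{k\le t}b(X_k),\qquad h_t=h\big(P^{\hat\alpha}(\cdot|X_t),\hat P^{\hat\alpha}_+(\cdot|X_t)\big).$$

*Then, for $0<\ell\le1$,*

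$$V^*_\rho-V^{\hat\alpha}_\rho\le2e^\ell\,\mathbb E\sum_{t\ge0}\gamma^tM_t\Big(1-\gamma+\frac{\gamma h_t^2}{\ell}\Big).$$

The constant function $b=\gamma H\|\Delta V^*\|_\infty$ gives back the Hellinger case of Corollary 2. The smallest admissible $b(x)$ is the largest discounted residual that can be collected from $x$ under $|\hat P|$. A residual therefore counts only to the extent that the model can reach it from states that the policy visits. No concentrability coefficient appears.

**Examples.** We give two settings in which the improvement is unbounded.

Ex. 1 (small time steps). Let $X'=F(x,a)+\sqrt\tau Z$ with $Z$ standard Gaussian, and let $\gamma=e^{-\tau}$. The model uses a map $\hat F$ with $\|\hat F-F\|_2\le\tau\delta$ everywhere. Then $\gamma H\le1/\tau$ and $D_{\rm KL}\le\delta^2/2$. If $V^*$ is $L$-Lipschitz, then $\|\Delta V^*\|_\infty\le L\tau\delta$, and the loss is at most

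$$2L\delta\,\Phi(\delta^2/2).$$

This does not depend on $\tau$ or on the dimension, and it uses no regularity of $\hat F$ or $v^*$. The same residual inserted in (1) gives about $2L\delta/\tau$, and the total variation factor gives order $L\delta^2/\sqrt\tau$. Both diverge as $\tau\to0$.

Ex. 2 (state aggregation). Let $\mathcal S$ be finite, and let $\mathcal N$ average $\mathcal M$ over each cell $\phi^{-1}(s)$ with weights $\nu_s$. Suppose that $|T^aV^*(x)-\bar q(\phi(x),a)|\le\delta$ for some $\bar q$, and take $w=\max_a\bar q(\cdot,a)$. Both $T^aW$ and $(\hat T^aw)\circ\phi$ are within $2\delta$ of $\bar q(\phi(\cdot),a)$, so $\epsilon(w)\le6\delta$.

Let $\beta$ be optimal, and let $d_s$ be the discounted occupancy measure of its pullback, conditioned on cell $s$. By data processing, the loss is at most

$$12H\delta\;\Psi\Big(\gamma H\sum_s\mu_1(s)\,h^2(d_s,\nu_s)\Big).$$

This joins the quadratic rate of [5, 6] to the linear rate found in [7] for a closely related scheme. The linear rate persists for weights at Hellinger distance $H^{-1/2}$ from the on-policy ones.

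## IV. Factored Linear Models Learned from Samples

A factored linear model built from data has finite support. It may be singular with respect to the true kernel, in which case $\Gamma=H$. However, the proof of Theorem 1 tests the model at only one function. We may therefore replace the model in the proof by any kernel that nearly agrees with it at that function.

Let $\psi(x,a)$ be a probability vector in $\mathbb R^d$. Let $\xi_1,\dots,\xi_d$ be distributions on $\mathcal X$, for example the next-state distributions at $d$ anchor pairs. Let $\hat\xi_i$ be the empirical measure of $n$ draws from $\xi_i$, with all draws independent. Put

$$\bar P^a(\cdot|x)=\sum_i\psi_i(x,a)\,\xi_i,\qquad \hat P^a(\cdot|x)=\sum_i\psi_i(x,a)\,\hat\xi_i .$$

The rewards are known. The true kernel need not factor, and we let $\eta=\sup_{x,a}h(P^a(\cdot|x),\bar P^a(\cdot|x))$.

**Theorem 4.** *For $\delta\in(0,1)$, let*

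$$\epsilon_n=\|(\bar P-P)V^*\|_\infty+(\sup V^*-\inf V^*)\sqrt{\frac{\log(4d/\delta)}{2n}} .$$

*With probability at least $1-\delta$, every optimal policy $\hat\alpha$ of the model $\hat P$ satisfies*

$$\|V^*-V^{\hat\alpha}\|_\infty\le4eH\epsilon_n\Big(1+2H\eta^2+\frac{2H\log(6dH/\delta)}{n}\Big).$$

The loss is $O(H\epsilon_n)$ once $\eta^2=O(1/H)$ and $n$ is of order $H\log(6dH/\delta)$, whereas (1) gives $O(H^2\epsilon_n)$. The proof borrows the leave-one-out device of [17, 18]. For correctly specified models, variance-based analyses [17, 18, 19] can give a smaller sampling term. The new feature here is the dependence on the misspecification $\eta$.

## V. Lower Bounds

### A. The Three Factors Are Exact

**Theorem 5.** *Let $(D_\bullet,G)$ be one of the pairs $(D_{\rm TV},\,D\mapsto1+D)$, $(D_h,\Psi)$ and $(D_{\rm KL},\Phi)$. Let $D>0$ and $C<G(D)$. There are a discount factor, a finite two-action MDP, a stochastic model with the same states and rewards, an optimal policy $\hat\alpha$ of the model and an initial distribution $\rho$ such that*

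$$D_\bullet\le D\qquad\text{and}\qquad V^*_\rho-V^{\hat\alpha}_\rho>2\gamma H\,C\,\|\Delta V^*\|_\infty .$$

Thus none of the three functions can be lowered at any point. In particular, the constant $e$ in $e(1+D_h)$ is optimal.

### B. Other Planners and Other Divergences

The next result holds for every discount factor and every pair of noise distributions.

**Theorem 6.** *Let $p,q$ be probability measures on a standard Borel space, and let $\epsilon>0$. There are two MDPs and one model, with a common state space, two actions and a common initial state, such that:*

1. *The next state is one fixed function of the state, the action and a noise variable. The noise has law $p$ in both MDPs and law $q$ in the model.*
2. *In both MDPs, $\epsilon(V^*)=\epsilon$.*
3. *Every policy loses at least $\frac{\gamma}{11}H\epsilon\,\big(1+Hh^2(p,q)\big)$ in one of the two MDPs.*

On these instances Theorem 1 gives $2eH\epsilon(1+Hh^2(p,q))$. A planner that sees only the model can therefore improve on it by at most the factor $22e/\gamma$.

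The theorem also singles out the Hellinger distance. Let $\mathsf d$ be any divergence obeying the data-processing inequality. Suppose that some planner guarantees loss $H\epsilon(V^*)\,G\big(\sup_{x,a}\mathsf d(P^a(\cdot|x),Q^a(\cdot|x))\big)$, with $G$ nondecreasing. Then $G(\mathsf d(p,q))\ge\gamma(1+Hh^2(p,q))/11$ for all $p,q$. Theorem 1 already gives that guarantee, up to the same factor.

### C. Residuals at Other Functions

The supremum-norm residuals used in [3] can be much larger than the residual at $V^*$, even when $\Gamma$ is bounded.

Ex. 3 (a gap of order $\sqrt H$). A start state with zero reward leads to one of two absorbing states, $+$ and $-$. The probabilities are $1/2$ in the MDP and $(1\pm H^{-1/2})/2$ in the model. At $+$, the two actions pay $(0,-\epsilon)$ in the MDP and $(-\epsilon,0)$ in the model. At $-$, both pay $0$ in the MDP and $-\epsilon$ in the model.

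Then $V^*=0$ and $\epsilon(V^*)=\epsilon$. Every one-step $h^2$ is at most $1/H$, so Theorem 1 gives $O(H\epsilon)$. The residuals at $v^*$ and at $V^{\hat\alpha}$ both equal $\gamma\sqrt H\epsilon/2$ at the start state. Multiplying either by $H$ gives order $H^{3/2}\epsilon$.

The rewards of the model differ from the true ones in Theorem 6 and Ex. 3. Appendix E shows how to make them equal, with an arbitrarily small change of the discount factor and the divergences.

## VI. Conclusion

We showed that the second horizon factor in the error bound for pseudo-MDPs is governed by the squared Hellinger distance accumulated along the returned policy. The new bound contains the old one, and its three factors are exact among bounds that hold for all discount factors. For a fixed discount factor we have proved optimality only up to the factor $22e/\gamma$. There is no gain for a deterministic model that always predicts the wrong next state of a deterministic system. Theorem 6 shows that in this case the order $H^2$ is necessary.

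## Appendix: Proofs

### A. A Comparison Lemma

We attach a function $U$ on $[0,1]$ and a number $\lambda$ to each divergence.

* For TV, let $U(y)=y$ and $\lambda=1$.
* For KL, fix $\sigma>1$. Let $\lambda=\sigma/(\sigma-1)$ and $U(y)=\lambda\log(1+(\sigma-1)y)$.
* For $h^2$, fix $\ell\in(0,1)$ and let $\lambda=e^\ell/\ell$. The map $\theta\mapsto\lambda\theta e^{-\theta}$ is an increasing bijection from $[0,\ell]$ to $[0,1]$. Define $\theta(y)$ by $\lambda\theta e^{-\theta}=1-y$, and let $U(y)=\lambda(\ell-\theta(y))$.

In the last case $U'=e^\theta/(1-\theta)$, which decreases in $y$. In all three cases $U$ is concave, $U(0)=0$ and $U'\ge1$. Hence, for $y,m\in[0,1]$ with $\gamma m\le y$,

$$y-\gamma m\le U(y)-U(\gamma m)\le U(y)-\gamma U(m).\tag{4}$$

**Lemma 7.** *Let $K$ be a subprobability kernel on $\mathcal S$, and let $y,m:\mathcal S\to[0,1]$ satisfy $Ky\le m$. Let $\mu$ be a probability measure on $\mathcal S^2$ and let $\hat\mu(ds,ds')=\mu_1(ds)K(ds'|s)$.*

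*(a) For each of the three divergences $\mathsf d$,*

$$\int\big[U(y(s'))-U(m(s))\big]\,d\mu\le\lambda\,\mathsf d(\mu,\hat\mu).$$

*(b) Suppose also that $\gamma m\le y$ and that $\mu$ is as in Definition 2. Then, with $\Gamma$ computed from this $\hat\mu$,*

$$\mathbb E\sum_t\gamma^t(y-\gamma m)(S_t)\le\Gamma .$$

*Proof.* (a) Send the missing mass of $K$ to an extra point at which $y=0$. For every bounded $k\ge0$ we then have

$$\int k(s)\,\big(y(s')-m(s)\big)\,d\hat\mu\le0.\tag{5}$$

Put $r(s,s')=[U(y(s'))-U(m(s))]/\lambda$. We must show that $\int r\,d\mu\le\mathsf d(\mu,\hat\mu)$.

For TV, we have $\int r\,d\mu\le\int y(s')\,d(\mu-\hat\mu)\le\mathrm{TV}(\mu,\hat\mu)$.

For KL, we have

$$e^r-1=\frac{(\sigma-1)(y(s')-m(s))}{1+(\sigma-1)m(s)},$$

so $\int e^rd\hat\mu\le1$ by (5). The Donsker–Varadhan inequality $\int r\,d\mu\le\mathrm{KL}(\mu,\hat\mu)+\log\int e^rd\hat\mu$ gives the claim.

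For $h^2$, write $\theta=\theta(m(s))$ and $\theta'=\theta(y(s'))$. Then $r=\theta-\theta'\le\ell<1$. For numbers $p,q\ge0$, the inequality $2\sqrt{pq}\le p(1-r)+q/(1-r)$ rearranges to $pr\le(\sqrt p-\sqrt q)^2+qr/(1-r)$. Integrating gives the known variational bound (see, e.g., [20])

$$\int r\,d\mu\le h^2(\mu,\hat\mu)+\int\frac r{1-r}\,d\hat\mu .$$

Since $\theta'\ge0$ and $e^r\le1/(1-r)$,

$$y(s')-m(s)=\lambda e^{-\theta}(\theta-\theta'e^r)\ge\lambda e^{-\theta}\Big(\theta-\frac{\theta-r}{1-r}\Big)=\lambda e^{-\theta}(1-\theta)\,\frac r{1-r}.$$

Applying (5) with $k=e^\theta/(\lambda(1-\theta))$ shows that $\int\frac r{1-r}\,d\hat\mu\le0$.

(b) For bounded $F$, the definition of $\mu$ gives

$$\int[F(s)-\gamma F(s')]\,d\mu=(1-\gamma)\,\mathbb EF(S_0).$$

Use (4), then this identity with $F=U\circ y$, and then part (a):

$$\begin{aligned}\mathbb E\sum_t\gamma^t(y-\gamma m)(S_t)&\le H\int[U(y(s))-\gamma U(m(s))]\,d\mu\\&=\mathbb E\,U(y(S_0))+\gamma H\int[U(y(s'))-U(m(s))]\,d\mu\\&\le U(1)+\lambda\gamma H\,\mathsf d(\mu,\hat\mu).\end{aligned}$$

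The last expression equals $1+D_{\rm TV}$, $\frac\sigma{\sigma-1}(\log\sigma+D_{\rm KL})$ or $e^\ell(1+D_h/\ell)$ in the three cases. Take the infimum over $\sigma$ and $\ell$. ∎

### B. Proofs of Theorem 1 and Corollary 2

Write $\epsilon=\epsilon(w)=\epsilon_1+\epsilon_2$ for the two terms in Definition 1. Since $\phi$ is surjective, $\|\hat Tw-w\|_\infty\le\epsilon$. By contraction, $\|v^*-w\|_\infty\le H\epsilon$.

Take any $B>0$ with $B\ge H\epsilon+\|v^\beta-v^*\|_\infty$. Then $u=v^\beta-w$ satisfies $\|u\|_\infty\le B$, so the functions

$$y=\frac{B-u}{2B},\qquad m=\frac{B-Q^\beta u}{2B}$$

take values in $[0,1]$. We check the hypotheses of Lemma 7 with $K=Q^\beta_+$.

First, $Q^\beta_+1+Q^\beta_-1\le1$ gives

$$B-Q^\beta u\ge B-Q^\beta_+u-B\,Q^\beta_-1\ge Q^\beta_+(B-u).$$

Thus $Ky\le m$.

Second, $v^\beta=\hat T^\beta w+\gamma Q^\beta u$, and therefore

$$2B(y-\gamma m)=(1-\gamma)B+w-\hat T^\beta w\ \ge\ \epsilon+w-\hat T^\beta w\ \ge\ 0.\tag{6}$$

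The last step uses $\hat T^\beta w\le\hat Tw\le w+\epsilon$.

Now $V^*\le W+H\epsilon_2$ by contraction, and $W-T^\alpha W\le(w-\hat T^\beta w)\circ\phi+\epsilon_1$. By (2) and (6),

$$V^*_\rho-V^\alpha_\rho\le\mathbb E\sum_t\gamma^t(\epsilon+w-\hat T^\beta w)(S_t)\le2B\,\mathbb E\sum_t\gamma^t(y-\gamma m)(S_t).\tag{7}$$

Lemma 7(b) bounds the right side by $2B\Gamma$. Taking the infimum over $B$ proves Theorem 1.

The first term of Corollary 2 is the case $w=V^*$. For the second, both $\|Tv^*-v^*\|_\infty$ and $\|T^{\hat\alpha}v^*-v^*\|_\infty$ are at most $\gamma\|\Delta v^*\|_\infty$. Hence $V^*$ and $V^{\hat\alpha}$ both lie within $\gamma H\|\Delta v^*\|_\infty$ of $v^*$. ∎

### C. Proof of Theorem 3

Adding a positive constant to $b$ preserves the hypothesis. By passing to limits, we may assume $\inf b>0$ and $\ell<1$.

If $|v-V^*|\le b$, then

$$|\hat T^av-T^aV^*|\le\gamma|\Delta^aV^*|+\gamma|\hat P^a|b\le b .$$

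The closed set $\{v:|v-V^*|\le b\}$ is thus invariant under $\hat T$, so it contains $v^*$.

Put $u=v^*-V^*$, $z=b-u$ and $K=\hat P^{\hat\alpha}_+$. Then $0\le z\le2b$. The gap $c=V^*-T^{\hat\alpha}V^*$ is nonnegative and satisfies

$$c=\gamma\Delta^{\hat\alpha}V^*-u+\gamma\hat P^{\hat\alpha}u\le\big(b-\gamma|\hat P^{\hat\alpha}|b\big)-u+\gamma Ku+\gamma\hat P^{\hat\alpha}_-b=z-\gamma Kz .$$

Take the Hellinger pair $(U,\lambda)$ and define

$$F(x,M)=2M\,U\big(\min\{z(x)/(2M),1\}\big).$$

Condition on $X_0,\dots,X_t$. Let $y=\min\{z/(2M_t),1\}$ and $m=Ky$. Since $z(X_t)\le2M_t$, we have

$$0\le c(X_t)\le2M_t\,(y-\gamma m)(X_t).$$

Apply (4), and then Lemma 7(a) with $\mu=\delta_{X_t}\otimes P^{\hat\alpha}(\cdot|X_t)$. Writing $\mathbb E_t$ for the conditional expectation, we get

$$c(X_t)\le F(X_t,M_t)-\gamma\,\mathbb E_tF(X_{t+1},M_t)+2\gamma\lambda M_th_t^2 .$$

The ratio $F(x,M)/(2M)$ is nonincreasing in $M$ and at most $U(1)$. Hence

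$$F(X_{t+1},M_{t+1})-F(X_{t+1},M_t)\le2U(1)(M_{t+1}-M_t).$$

Summing with weights $\gamma^t$ and using (2), we find that the loss is at most

$$2U(1)\,\mathbb E\Big[M_0+\sum_t\gamma^{t+1}(M_{t+1}-M_t)\Big]+2\lambda\,\mathbb E\sum_t\gamma^{t+1}M_th_t^2 .$$

The bracket equals $(1-\gamma)\sum_t\gamma^tM_t$. Since $U(1)=e^\ell$ and $\lambda=e^\ell/\ell$, the theorem follows. ∎

### D. Proof of Theorem 4

If $\epsilon_n=0$, then $V^*$ is constant and Corollary 2 gives zero loss. Otherwise put $B=H\epsilon_n$ and $\iota=\log(6dH/\delta)$. We write $\xi V$ for $\int V\,d\xi$.

*Step 1: the residual.* By Hoeffding's inequality, with probability at least $1-\delta/2$, each $|(\hat\xi_i-\xi_i)V^*|$ is at most the second term of $\epsilon_n$. On this event,

$$\|\Delta V^*\|_\infty\le\epsilon_n,\qquad\|v^*-V^*\|_\infty\le\gamma H\epsilon_n,\qquad|\hat\xi_iv^*-\xi_iV^*|\le B .$$

Therefore (6) and (7) hold with $w=V^*$, $y=(B+V^*-v^*)/(2B)$ and $m=\hat P^{\hat\alpha}y$.

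*Step 2: one fixed function.* Fix $i$ and $y_0:\mathcal X\to[0,1]$. Let $m_0$ be the infimum of $qy_0$ over probability measures $q$ with $\mathrm{KL}(q,\xi_i)\le\iota/n$. We claim that the event $E=\{\hat\xi_iy_0<m_0\}$ has probability at most $e^{-\iota}$.

We use Csiszár's conditioning argument [21]. Suppose that $\Pr(E)>e^{-\iota}$, and let $q$ be the common marginal of the $n$ draws conditioned on $E$. Then $qy_0<m_0$. Superadditivity of KL with respect to a product measure gives $n\,\mathrm{KL}(q,\xi_i)\le\log(1/\Pr(E))<\iota$. This contradicts the definition of $m_0$.

Outside $E$ there is consequently a probability measure $q$ with

$$h^2(q,\xi_i)\le\iota/n,\qquad qy_0\le\hat\xi_iy_0+1/(2H).\tag{8}$$

*Step 3: leaving one factor out.* For $\tau\in\mathbb R$, let $v_{i,\tau}$ be the fixed point of the contraction

$$v\mapsto\max_a\Big[f^a+\gamma\psi_i(\cdot,a)\,\tau+\gamma\sum_{j\ne i}\psi_j(\cdot,a)\,\hat\xi_jv\Big].$$

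For fixed $\tau$ it is independent of $\hat\xi_i$, and it equals $v^*$ when $\tau=\hat\xi_iv^*$. The distance $r=\|v_{i,\tau}-v_{i,\tau'}\|_\infty$ satisfies $r\le\gamma\max\{|\tau-\tau'|,r\}$, so $r\le|\tau-\tau'|$.

Cover $[\xi_iV^*-B,\ \xi_iV^*+B]$ to within $B/(2H)$ by a deterministic grid of $\lceil2H\rceil\le3H$ points. For each $i$ and each grid point $\tau$, condition on the samples of the other factors. Apply Step 2 to the function $(B+V^*-v_{i,\tau})/(2B)$, clipped to $[0,1]$. The total failure probability is at most $3dHe^{-\iota}=\delta/2$.

On the event of Step 1, for each $i$, one of these functions is within $1/(4H)$ of $y$. By (8), with probability at least $1-\delta$ we obtain $q_1,\dots,q_d$ such that

$$h^2(q_i,\xi_i)\le\iota/n,\qquad q_iy\le\hat\xi_iy+1/H .$$

*Step 4: comparison.* Let $K^a(\cdot|x)=\sum_i\psi_i(x,a)q_i$ and $K=K^{\hat\alpha}$. By convexity and the triangle inequality,

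$$h\big(P^{\hat\alpha}(\cdot|x),K(\cdot|x)\big)\le\eta+\sqrt{\iota/n}\quad\text{for all }x.$$

Also $Ky\le m+1/H$. Put $\tilde y=(1+y)/2$ and $\tilde m=K\tilde y$. Then

$$2(\tilde y-\gamma\tilde m)\ge(1-\gamma)+y-\gamma m-\gamma/H\ge y-\gamma m\ge0 .$$

Apply Lemma 7(b) to $\tilde y,\tilde m,K$ and use (7). For every $\rho$, the loss is at most

$$4B\,\Psi\big(\gamma H(\eta+\sqrt{\iota/n})^2\big)\le4eB\,(1+2H\eta^2+2H\iota/n).\qquad∎$$

### E. Making the Rewards Equal

Consider an MDP and a stochastic model on the same states, with discount factor $\gamma_0$ and rewards $f,g$ bounded in absolute value by $R/2$. Choose $\gamma\in(\gamma_0,1)$ and put $\zeta=1-\gamma_0/\gamma$.

Add two absorbing states whose values under discount $\gamma$ are $\pm R/(\gamma\zeta)$, and set the rewards at all old states to zero. From an old state, make the old transition with probability $1-\zeta$. Move to the two new states with probabilities $\zeta(1\pm f^a(x)/R)/2$ in the MDP and $\zeta(1\pm g^a(x)/R)/2$ in the model.

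The two systems now have equal rewards. On functions that take the stated values at the new states, the new Bellman operators agree with the old ones at every old state. Values, optimal policies, losses and residuals are therefore unchanged. Each one-step divergence becomes $1-\zeta$ times its old value plus $O(\zeta)$. As $\gamma\downarrow\gamma_0$, the horizon and the accumulated divergences converge to their old values.

### F. Proof of Theorem 5

Let $p,q$ be stochastic matrices on $\{0,\dots,n\}$ for which $n$ is absorbing. Assume that the $p$-chain started at $0$ reaches $n$ almost surely. Let $y$ take values in $[0,1]$, with $qy\le y$. Along the $p$-chain, define

$$J=\mathbb E\sum_t(y-qy)(X_t),\qquad I=\mathbb E\sum_t\mathsf d\big(p(\cdot|X_t),q(\cdot|X_t)\big).$$

*Reduction to chains.* Put $c=y-\gamma qy\ge0$ and $\epsilon=(1-\gamma)/2$. There are two actions.

* In the MDP, *go* pays $-c$ and moves by $p$. The action *stay* pays $0$ and does not move.
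* In the model, *go* pays $\epsilon-c$ and moves by $q$. The action *stay* pays $-\epsilon$ and does not move.

Then $V^*=0$ and $2H\epsilon(V^*)=1$. For $v=\frac12-y$ we have $\hat T^{\rm go}v=v$ and $\hat T^{\rm stay}v-v=(1-\gamma)(y-1)\le0$. So always choosing *go* is optimal in the model. This policy has $D_\bullet\le I$. Its loss from state $0$ is at least $\mathbb E\sum_t\gamma^t(y-qy)(X_t)$, which tends to $J$ as $\gamma\to1$.

By Appendix E, it suffices to find chains with $I<D$ and $J>C$. Since $G$ is continuous, it is enough to approach the point $(I,J)=(D',G(D'))$ for every $D'>0$.

*Total variation.* Take $n=1$, $y=(1,0)$, $q(1|0)=1$ and $p(0|0)=D'/(1+D')$. State $0$ is visited $1+D'$ times in expectation. Hence $J=1+D'$ and $I=D'$.

In the other two cases, both chains move from $0$ to $1$ deterministically. We will have $y_0=1$, and $qy=y$ away from $0$. Then $J=N_0(1-y_1)$, where $N_j$ is the expected number of visits to $j$ under $p$.

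*Kullback–Leibler.* Let $y_j=1-j/n$ and $\omega_j=1+(\sigma-1)y_j$. For $0<j<n$, set

$$q(j\pm1|j)=\tfrac12,\qquad p(j\pm1|j)=\frac{\omega_{j\pm1}}{2\omega_j}.$$

From $1$, the $q$-chain reaches $n$ before $0$ with probability $1/n$. Every such path has likelihood ratio $\omega_n/\omega_1=1/\omega_1$. Hence $N_0=n\omega_1$, and $J=\omega_1\to\sigma$ as $n\to\infty$.

At an interior state, the KL divergence equals the expected increment of $\log\omega$. Telescoping $\log\omega$ from $0$ to $n$ gives

$$I=-\log\sigma+n\omega_1\log(\sigma/\omega_1)\ \longrightarrow\ \sigma-1-\log\sigma .$$

By (3), these limits trace the graph of $\Phi$.

*Hellinger.* Let $\kappa=\ell/n$ and $\theta_j=j\kappa$. From a state $0<j<n$, the two chains return to $0$ with probabilities

$$p_j=\frac1{(j+1)(1-\theta_j)},\qquad q_j=\frac{1-\theta_j}{j+1},$$

and otherwise move to $j+1$. Direct calculation gives

$$1-p_j=\frac{j(1-\theta_{j+1})}{(j+1)(1-\theta_j)},\qquad1-q_j=\frac{j(1+\kappa)}{j+1}.$$

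Let $y_j=1-\frac jn(1+\kappa)^{n-j}$. Then $1-y_j=(1-q_j)(1-y_{j+1})$ for $0<j<n$. This shows that $y$ takes values in $[0,1]$ and that $qy=y$ away from $0$.

From $j$, the $p$-chain is absorbed without returning to $0$ with probability $\prod_{k=j}^{n-1}(1-p_k)$. Otherwise it visits $j$ again. Therefore

$$N_j=\frac{n(1-\theta_j)}{j(1-\ell)}\quad(0<j<n),\qquad N_0=N_1,$$

and

$$J=\frac{(1-\kappa)(1+\kappa)^{n-1}}{1-\ell}\ \longrightarrow\ \frac{e^\ell}{1-\ell}.$$

Since $q_j=(1-\theta_j)^2p_j$, we have $(\sqrt{p_j}-\sqrt{q_j})^2=p_j\theta_j^2$ and $0\le p_j-q_j\le2\kappa/(1-\ell)$. Since $1-q_j\ge1/2$, we also have

$$\big(\sqrt{1-p_j}-\sqrt{1-q_j}\big)^2\le2(p_j-q_j)^2=O(n^{-2}).$$

As $\sum_{j<n}N_j=O(n\log n)$, it follows that

$$I=\frac{n\kappa^2}{1-\ell}\sum_{j=1}^{n-1}\frac j{j+1}+O\Big(\frac{\log n}n\Big)\ \longrightarrow\ \frac{\ell^2}{1-\ell}.$$

By (3), these limits trace the graph of $\Psi$. ∎

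### G. Proof of Theorem 6

By scaling the rewards, we may take $\epsilon=(1-\gamma)/2$. The construction uses the logarithmic growth of a gambler's fortune, as in [22].

*A favourable bet.* Identify $p,q$ with their densities. Let $\chi=(p-q)/(p+q)$, with $0/0=0$, and let $\Lambda=\int(p-q)^2/(p+q)$. Then

$$h^2(p,q)\le\Lambda\le2,\qquad\mathbb E_p\chi=\Lambda/2=-\mathbb E_q\chi,\qquad\mathbb E_p\chi^2\le\Lambda .$$

The function $F=(1+\chi/3)/(1-\Lambda/6)$ takes values in $[2/3,2]$ and has $\mathbb E_qF=1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/3$, we get

$$\mathbb E_p\log F\ge\frac\Lambda6-\frac\Lambda9+\frac\Lambda6=\frac{2\Lambda}9.\tag{9}$$

*The instances.* The state space is $(0,1]^2$ and the initial state is $(1,1)$. Action $a\in\{1,2\}$ replaces $x_a$ by $\min\{x_a,1/2\}F(\omega)$ and leaves the other coordinate unchanged. The noise $\omega$ has law $p$ under $P$ and law $q$ under $Q$. The model has zero rewards.

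For $j\in\{1,2\}$, let $V_j(x)=x_j-1/2$ and $c_j=\max\{V_j,0\}$. The $j$th MDP has rewards

$$f^a_j=(1-\gamma)V_j+\gamma(Q^a-P^a)V_j .$$

Since $Q^aV_j=V_j-c_j\mathbb I_{\{a=j\}}$, in this MDP we have

$$T^aV_j=V_j-\gamma c_j\mathbb I_{\{a=j\}},\qquad T^aV_j-\hat T^aV_j=(1-\gamma)V_j .$$

So its optimal value function is $V_j$, and its residual is $(1-\gamma)/2$.

*The loss.* A policy has the same trajectory law in both MDPs. The regret of action $a$ in the $j$th MDP is $\gamma c_j\mathbb I_{\{a=j\}}$. The two losses therefore add up to $\gamma J$, where

$$J=\mathbb E\sum_t\gamma^tc_{A_t}(X_t).$$

The first step alone gives $J\ge1/2$.

Let $Z_t=\log X_{t,1}+\log X_{t,2}$. Then $Z_0=0$, $Z_t\le0$, and the increments of $Z_t$ are bounded. By (9),

$$\mathbb E(Z_{t+1}-Z_t)=\mathbb E_p\log F-\mathbb E\log\big(1+2c_{A_t}(X_t)\big)\ge\frac{2\Lambda}9-2\,\mathbb E\,c_{A_t}(X_t).$$

On the other hand,

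$$\sum_t\gamma^t\,\mathbb E(Z_{t+1}-Z_t)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb EZ_t\le0 .$$

Hence $J\ge H\Lambda/9$. Together with $J\ge1/2$, this gives $11J\ge1+Hh^2(p,q)$. The larger of the two losses is at least $\gamma J/2$. Since $H\epsilon=1/2$, the theorem follows. ∎
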